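# Convergence Theorems for Equilibrium, Variational Inequality and Fixed Point Problems with an Unbounded Strongly Positive Operator in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the hybrid viscosity scheme of Zhou, Cao, and Wang for a common solution of an equilibrium problem, finitely many variational inequalities, and countably many fixed point problems. To its bounded strongly positive operator we add a maximal monotone operator $M$, evaluated through its resolvent. For linear $M$ and standard control conditions, the iterates converge strongly for all problems having a common solution in the domain of $M$ if and only if $M$ is sectorial. A common solution of finite energy is then enough, and for slowly varying parameters the iterates converge in the energy norm. Strong convergence also holds when $M$ is the subdifferential of a proper lower semicontinuous convex function that is finite at one common solution. For arbitrary maximal monotone $M$ and slowly varying parameters, we give a necessary and sufficient condition for convergence on all problems having a common solution in the domain of $M$. These results assume neither an error bound nor the existence of a Lagrange multiplier.

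## 1. Introduction

Throughout the paper, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection onto $C$. For a bifunction $\phi:C\times C\to\mathbb R$, the equilibrium problem asks for $z\in C$ with

$$\phi(z,y)\ge 0,\quad \forall y\in C. \tag{1}$$

Its solutions form the set $\mathrm{EP}(\phi)$. For $B:C\to H$, the choice $\phi(z,y)=\langle Bz,y-z\rangle$ gives the variational inequality, with solution set $\mathrm{VI}(C,B)$. The mapping $B$ is $l$-inverse strongly monotone, where $l>0$, if $\langle Bx-By,x-y\rangle\ge l\|Bx-By\|^2$ on $C$. A linear operator $A$ is strongly positive with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on its domain.

Following Moudafi [1] and Yamada [2], Marino and Xu [3] studied the scheme

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Sx_n, \tag{2}$$

where $S$ is nonexpansive, $f$ is a contraction, and $A$ is bounded and strongly positive. Chang et al. [4] combined a viscosity step with an equilibrium problem, a variational inequality, and the $W$-mappings of an infinite family. Zhou, Cao, and Wang [5, Theorem 10] considered

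$$\begin{gathered}
F(y_n,y)+\langle Dy_n,y-y_n\rangle+\frac1{r_n}\langle y-y_n,y_n-x_n\rangle\ge0,\quad\forall y\in C,\\
\rho_n=\sum_{m=1}^{m_0}\eta_n^mP_C(I-\mu_mB_m)y_n,\\
x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_n\rho_n .
\end{gathered} \tag{3}$$

They obtained strong convergence to the point $q$ of the common solution set $\mathcal F$ that satisfies $\langle (A-\gamma f)q,y-q\rangle\ge0$ for all $y\in\mathcal F$. Weaker control conditions for schemes of this kind are given by Aoyama and Kohsaka [6] and, for $W$-mappings, by Sulaver [7]. In all these results the operator that selects $q$ is Lipschitz continuous. This excludes, for example, selection by Dirichlet energy or total variation in $L^2$.

Unbounded operators do occur in penalty methods. Attouch, Czarnecki, and Peypouquet [8] studied

$$x_{n+1}=(I+\alpha_nM)^{-1}(x_n-\alpha_n\theta_n\nabla P(x_n)), \tag{4}$$

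where $M$ is maximal monotone and $P$ is a smooth convex penalty for $\mathcal F$. Boţ and Csetnek [9] replaced $\nabla P$ by an inverse strongly monotone mapping. Both papers obtain strong convergence in the strongly monotone case. They assume that the sum with the normal cone of $\mathcal F$ is maximal monotone and has a zero, and that a summability condition links the parameters to the penalty. Qualification or summability conditions of these kinds are also used in the recent papers [10, 11], which treat problems without strong monotonicity. However, the required zero can fail to exist even for a one-dimensional obstacle problem (Example 12).

In this paper we keep the assumptions of [5] on $A$, $f$, and $\gamma$, and replace the last line of (3) by

$$x_{n+1}=(I+\alpha_nM)^{-1}\big[\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_n\rho_n\big], \tag{5}$$

where $M$ is maximal monotone. Thus $A+M$ takes the place of $A$, and $M=0$ gives (3). Every strongly positive linear maximal monotone operator can be written as $\bar\gamma I+M$. Under the control conditions $(C_1)$ and $(C_2)$ of Section 2, we prove the following.

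1. The iterates converge strongly if $M$ is generated by a closed bifunction whose domain meets $\mathcal F$ (Theorem 8). This class contains subdifferentials and sectorial operators.
2. For arbitrary $M$ and parameters that are slow of order $5/2$, convergence on all problems with $\mathcal F\cap\operatorname{dom}M\neq\emptyset$ is equivalent to a condition on the graph of $A+M-\gamma f$ (Theorem 9).
3. For linear $M$, convergence on all these problems holds exactly when $M$ is sectorial, and no slowness is needed. Convergence on all problems with $\mathcal F\ne\emptyset$ holds exactly when $M$ is bounded. If $M$ is sectorial, $\mathcal F$ contains a point of finite energy, and the parameters are slow of order $2$, then the iterates converge in the energy norm (Theorem 10).

The closest precedent that we know for the third result is due to Matolcsi [13]. He characterized the generators associated with closed sectorial forms by the convergence of Trotter's product formula with orthogonal projections. The idea of defining a sum of monotone operators through limits of regularized problems appears in the variational sum of Attouch, Baillon, and Théra [12]. Neither result is used below. For $M=0$ our control conditions are weaker than those of [5], but we claim no novelty for that relaxation.

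## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $\mathrm{Fix}(S)$ for the fixed point set of $S$, and $N_Q$ for the normal cone of a closed convex set $Q$. Given nonexpansive mappings $S_k:C\to C$ and numbers $\lambda_k\in(0,1)$, the $W$-mappings [14] are defined by

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kS_kU_{n,k+1}+(1-\lambda_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}. \tag{6}$$

The usual conditions on a bifunction $F:C\times C\to\mathbb R$ are the following, for all $x,y,z\in C$:

$(A_1)$ $F(x,x)=0$;

$(A_2)$ $F(x,y)+F(y,x)\le0$;

$(A_3)$ $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

$(A_4)$ $F(x,\cdot)$ is convex and lower semicontinuous.

A *constraint system* consists of the set $C$, a bifunction $F$ satisfying $(A_1)$–$(A_4)$, an inverse strongly monotone mapping $D:C\to H$, $l_m$-inverse strongly monotone mappings $B_m:C\to H$ with numbers $\mu_m\in(0,2l_m)$ for $1\le m\le m_0$, and nonexpansive mappings $S_k:C\to C$ for $k\ge1$. The bifunction $\phi(x,y)=F(x,y)+\langle Dx,y-x\rangle$ also satisfies $(A_1)$–$(A_4)$. We always require the closed convex set

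$$\mathcal F=\mathrm{EP}(\phi)\cap\bigcap_{m=1}^{m_0}\mathrm{VI}(C,B_m)\cap\bigcap_{k=1}^\infty\mathrm{Fix}(S_k)$$

to be nonempty.

The *elementary system* of a nonexpansive mapping $S:H\to H$ with a fixed point is given by $C=H$, $F=0$, $D=B_m=0$, $S_1=S$, and $S_k=I$ for $k\ge2$. For this system, $\mathcal F=\mathrm{Fix}(S)$ and $W_n\rho_n=\lambda_1Sx_n+(1-\lambda_1)x_n$.

The parameters satisfy $\alpha_n>0$, $\beta_n\in[0,1]$, $r_n>0$, $\eta_n^m\ge0$, and $\sum_m\eta_n^m=1$. The control conditions are

$(C_1)$ $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

$(C_2)$ $\limsup_n\beta_n<1$, $\liminf_nr_n>0$, and $\liminf_n\eta_n^m>0$ for each $m$.

We call the parameters *slow of order $\nu$* if, in addition, $\beta_n$, $r_n$, and $\eta_n^m$ do not depend on $n$, $\sup_n\lambda_n<1$, and $|\alpha_{n+1}-\alpha_n|=o(\alpha_n^\nu)$. The choice $\alpha_n=n^{-a}$ is allowed for $0<a<1$ when $\nu=2$, and for $0<a<2/3$ when $\nu=5/2$.

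**Lemma 1** (see [15]). *Let $\phi$ satisfy $(A_1)$–$(A_4)$. For $r>0$ and $x\in H$ there is a unique $z=V_rx\in C$ such that $\phi(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $V_r$ is firmly nonexpansive, and $\mathrm{Fix}(V_r)=\mathrm{EP}(\phi)$.*

**Lemma 2** (see [16, 17]).

1. *If $S:C\to H$ is nonexpansive, $u_k\in C$, $u_k\rightharpoonup u$, and $u_k-Su_k\to0$, then $Su=u$.*
2. *If $B:C\to H$ is $l$-inverse strongly monotone and $0<\mu<2l$, then $Q=P_C(I-\mu B)$ is nonexpansive and $\mathrm{Fix}(Q)=\mathrm{VI}(C,B)$. For $y\in C$ and $p\in\mathrm{Fix}(Q)$, one has $\|Qy-p\|^2\le\|y-p\|^2-(1-\frac{\mu}{2l})\|y-Qy\|^2$.*
3. *A monotone operator $M$ is maximal if and only if $I+M$ is onto. In that case $(I+\alpha M)^{-1}$ is nonexpansive on $H$ for every $\alpha>0$.*
4. *The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. A maximal monotone operator that is strongly monotone is onto.*
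5. *A single-valued linear maximal monotone operator is closed and densely defined.*

**Lemma 3** (see [18]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$ for large $n$, where $\gamma_n\in[0,1]$, $\sum_n\gamma_n=\infty$, and $\limsup_nb_n\le0$. Then $a_n\to0$.*

**Lemma 4** (see [19]). *Let $X\subset H$ be nonempty, and let $\Gamma(x)\subset H$ be weakly compact for each $x\in X$. If $\operatorname{conv}\{x_1,\dots,x_k\}\subset\bigcup_i\Gamma(x_i)$ for every finite subset $\{x_1,\dots,x_k\}$ of $X$, then $\bigcap_{x\in X}\Gamma(x)\ne\emptyset$.*

Put $Q_m=P_C(I-\mu_mB_m)$ and $T_n=W_n\big(\sum_m\eta_n^mQ_m\big)V_{r_n}$. Then $T_n$ is nonexpansive and $W_n\rho_n=T_nx_n$. The next lemma is of a known type, and the estimate for $W_n$ in its proof is that of [7, Theorem 3.1].

**Lemma 5.** *Assume $(C_2)$. There is $\kappa>0$ such that*

$$\|T_nx-p\|^2\le\|x-p\|^2-\kappa\|x-T_nx\|^2,\quad\forall x\in H,\ p\in\mathcal F,\ n\ge1. \tag{7}$$

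*If $n_i\to\infty$, $u_i\rightharpoonup u$, and $u_i-T_{n_i}u_i\to0$, then $u\in\mathcal F$.*

*Proof.* Put $y=V_{r_n}x$, $\rho=\sum_m\eta_n^mQ_my$, $\chi_k=S_kU_{n,k+1}\rho-\rho$, and $\Delta_k=\|\rho-p\|^2-\|U_{n,k}\rho-p\|^2$. By (6),

$$\Delta_k\ge\lambda_k\Delta_{k+1}+\lambda_k(1-\lambda_k)\|\chi_k\|^2,\qquad\Delta_{n+1}=0 .$$

With $\kappa_0=\min_m(1-\mu_m/(2l_m))$, Lemmas 1 and 2(2) therefore give

$$\begin{aligned}\|x-p\|^2-\|T_nx-p\|^2\ge{}&\|x-y\|^2+\kappa_0\sum_m\eta_n^m\|y-Q_my\|^2\\&+\sum_{k=1}^n\lambda_1\cdots\lambda_k(1-\lambda_k)\|\chi_k\|^2 .\end{aligned} \tag{8}$$

Since $\|y-\rho\|^2\le\sum_m\eta_n^m\|y-Q_my\|^2$ and $W_n\rho-\rho=\lambda_1\chi_1$, we obtain (7).

Now take $x=u_i$ and $n=n_i$. The left side of (8) tends to zero, and hence so do $x-y$, each $y-Q_my$, and each $\chi_k$ with $k$ fixed. In particular, $y$ and $\rho$ converge weakly to $u$. For $k<n$ we have $\|S_k\rho-\rho\|\le\|\chi_k\|+\|\chi_{k+1}\|$. With $r=\inf_nr_n>0$, the identity $y=V_r(y+(r/r_n)(x-y))$ gives $\|y-V_ry\|\le\|x-y\|$. Lemma 2(1), applied to $V_r$, $Q_m$, and $S_k$, shows that $u\in\mathcal F$. □

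Let $K\subset H$ be nonempty and convex, but not necessarily closed. We call $\Psi:K\times K\to\mathbb R$ a *closed bifunction* if it satisfies $(A_1)$–$(A_3)$ on $K$ and, for each $x\in K$, the function $\Psi(x,\cdot)$ extended by $+\infty$ outside $K$ is convex and lower semicontinuous on $H$. Define

$$M_\Psi x=\{v\in H:\langle v,y-x\rangle\le\Psi(x,y),\ \forall y\in K\}\quad(x\in K), \tag{9}$$

and $M_\Psi x=\emptyset$ for $x\notin K$. For example, if $J$ is proper, convex, and lower semicontinuous, then $\Psi(x,y)=J(y)-J(x)$ is a closed bifunction on $\operatorname{dom}J$, and $M_\Psi=\partial J$. The following lemma adapts the classical existence theory for equilibrium problems [20].

**Lemma 6.** *Let $\Psi$ be a closed bifunction on $K$, let $Q$ be a closed convex set meeting $K$, and let $G:H\to H$ be continuous and strongly monotone. There is a unique $q\in Q\cap K$ such that*

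$$\Psi(q,y)+\langle Gq,y-q\rangle\ge0,\quad\forall y\in Q\cap K. \tag{10}$$

*Moreover, $M_\Psi$ is maximal monotone.*

*Proof.* Let $\sigma>0$ be a modulus of strong monotonicity of $G$. On $X=Q\cap K$ put

$$\Psi_0(x,y)=\Psi(x,y)+\langle Gx,y-x\rangle,\qquad\Psi_1(x,y)=\Psi_0(x,y)+\tfrac\sigma2\|y-x\|^2 .$$

Then $\Psi_1$ satisfies $(A_2)$. The set $\Gamma(x)=\{y\in X:\Psi_1(x,y)\le0\}$ is closed and convex. It is bounded because $\Psi(x,\cdot)$ has a continuous affine minorant. For a convex combination $y=\sum_it_ix_i$ of points of $X$,

$$\sum_it_i\Psi_1(x_i,y)\le\sum_{i,j}t_it_j\Psi_1(x_i,x_j)\le0,$$

so $y$ lies in some $\Gamma(x_i)$. Lemma 4 gives $q\in X$ with $\Psi_0(x,q)\le0$ for all $x\in X$.

For $y\in X$ and $y_t=q+t(y-q)$, $0<t<1$, we have

$$0=\Psi_0(y_t,y_t)\le t\Psi_0(y_t,y)+(1-t)\Psi_0(y_t,q)\le t\Psi_0(y_t,y).$$

Dividing by $t$ and using $(A_3)$ gives (10). Adding the inequalities for two solutions proves uniqueness.

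The operator $M_\Psi$ is monotone by $(A_2)$. Taking $Q=H$ and $Gx=x-z$ in (10) gives $z\in q+M_\Psi q$, so $M_\Psi$ is maximal. □

Linear operators are understood to be single-valued. For a linear maximal monotone operator $M$, define the *energy norm* on $\operatorname{dom}M$ by $\|x\|_E^2=\|x\|^2+\langle Mx,x\rangle$. The operator is *sectorial* if there is $c_M$ such that

$$|\langle Mx,y\rangle|\le c_M\|x\|_E\|y\|_E,\quad\forall x,y\in\operatorname{dom}M. \tag{11}$$

This is the real form of Kato's condition [21]. It holds if $M$ is bounded or self-adjoint, and fails if $M$ is unbounded and skew-adjoint. Under (11), let $E$ be the Hilbert space obtained by completing $\operatorname{dom}M$ in the energy norm. Let $\mathfrak a$ be the continuous extension of $\langle Mx,y\rangle$ to $E\times E$. The first assertion of the next lemma is classical [21, Chapter VI].

**Lemma 7.** *Let $M$ be sectorial. Then $E$ embeds in $H$, and*

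$$\Psi(x,y)=\mathfrak a(x,y-x)+\tfrac12\mathfrak a(y-x,y-x) \tag{12}$$

*is a closed bifunction on $E$ with $M_\Psi=M$.*

*Proof.* The inclusion of $\operatorname{dom}M$ extends to a bounded map $\iota:E\to H$, and $\mathfrak a(x,y)=\langle Mx,\iota y\rangle$ for $x\in\operatorname{dom}M$ and $y\in E$. If $\iota y=0$, density gives $\mathfrak a(y,y)=0$, and so $\|y\|_E=0$. We may thus regard $E$ as a subspace of $H$. A sequence that is bounded in $E$ and converges in $H$ then converges weakly in $E$ to the same limit.

Conditions $(A_1)$–$(A_3)$ are immediate, and $\Psi(x,\cdot)$ is convex and continuous on $E$. Suppose that $y_k\in E$, $y_k\to y$ in $H$, and $\Psi(x,y_k)\le t$. Then

$$\tfrac12\|y_k-x\|_E^2\le t+\tfrac12\|y_k-x\|^2+c_M\|x\|_E\|y_k-x\|_E .$$

Hence $\{y_k\}$ is bounded in $E$, so $y\in E$ and $\Psi(x,y)\le t$. Thus $\Psi$ is closed. Finally, $M\subset M_\Psi$ by (9), and equality follows from maximality. □

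## 3. The Main Results

The following assumptions hold throughout this section. The operator $A$ is bounded, linear, and strongly positive with coefficient $\bar\gamma$. The mapping $f:H\to H$ is a contraction with constant $h$, and $0<\gamma<\bar\gamma/h$. The operator $M$ is maximal monotone. We put

$$G=A-\gamma f,\qquad\Theta=G+M,\qquad\sigma=\bar\gamma-\gamma h,\qquad L=\|A\|+\gamma h .$$

Then $G$ is $L$-Lipschitz, $G$ and $\Theta$ are $\sigma$-strongly monotone, and $\Theta$ is maximal monotone. Given a constraint system and $x_1\in H$, the sequence $\{x_n\}$ is generated by the first two lines of (3) and by (5), that is,

$$z_n=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)T_nx_n,\qquad x_{n+1}=(I+\alpha_nM)^{-1}z_n. \tag{13}$$

**Theorem 8.** *Let a constraint system be given, and assume $(C_1)$ and $(C_2)$. Then $\{x_n\}$ converges strongly to $q$ in each of the following cases.*

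(a) *The point $q$ satisfies $0\in\Theta q+N_{\mathcal F}(q)$.*

(b) *$M=M_\Psi$ for a closed bifunction $\Psi$ on a set $K$ with $\mathcal F\cap K\ne\emptyset$, and $q$ is the unique point of $\mathcal F\cap K$ such that*

$$\Psi(q,y)+\langle(A-\gamma f)q,y-q\rangle\ge0,\quad\forall y\in\mathcal F\cap K. \tag{14}$$

*Proof.* We use the following notation here and in the later proofs:

$$\begin{gathered}d_n=x_{n+1}-x_n,\qquad e_n=x_n-T_nx_n,\qquad t_n=\|d_n\|+\|e_n\|,\\ v_n=\frac{z_n-x_{n+1}}{\alpha_n}\in Mx_{n+1},\qquad w_n=v_n+Gx_{n+1}\in\Theta x_{n+1}.\end{gathered}$$

*Step 1.* We show that there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and all $p\in\mathcal F$,

$$\Big(1-\frac{L^2\alpha_n^2}{c}\Big)\|x_{n+1}-p\|^2+ct_n^2+2\alpha_n\langle w_n,x_{n+1}-p\rangle\le\|x_n-p\|^2. \tag{15}$$

Put $u_n=\beta_nx_n+(1-\beta_n)T_nx_n$. Since $z_n=u_n-\alpha_n(Gx_n-Ae_n)$,

$$u_n-x_{n+1}=\alpha_nw_n-\alpha_n(Gx_{n+1}-Gx_n+Ae_n), \tag{16}$$

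and the last bracket has norm at most $Lt_n$. By (7) and convexity,

$$\|u_n-p\|^2\le\|x_n-p\|^2-\kappa(1-\beta_n)\|e_n\|^2 .$$

Expanding the left side about $x_{n+1}$ and using (16), we get

$$\begin{aligned}&\|x_{n+1}-p\|^2+\|u_n-x_{n+1}\|^2+\kappa(1-\beta_n)\|e_n\|^2+2\alpha_n\langle w_n,x_{n+1}-p\rangle\\&\qquad\le\|x_n-p\|^2+2\alpha_nLt_n\|x_{n+1}-p\| .\end{aligned}$$

We have $t_n\le\|u_n-x_{n+1}\|+2\|e_n\|$ and $\limsup\beta_n<1$. So the second and third terms on the left add up to at least $2ct_n^2$, for some $c>0$ and all large $n$. Young's inequality now gives (15).

*Step 2.* Suppose that $q\in\mathcal F$ and that $g:H\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous, with

$$\langle w,x-q\rangle\ge\sigma\|x-q\|^2+g(x)\quad\text{whenever }w\in\Theta x. \tag{17}$$

We show that $\{x_n\}$ is bounded, and that $x_n\to q$ if also $g\ge0$ on $\mathcal F$. The subsequence argument is in the spirit of [6, 22].

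Put $a_n=\|x_n-q\|^2$. For large $n$, (15) and (17) give

$$(1+\sigma\alpha_n)a_{n+1}\le a_n+\alpha_nb_n,\qquad b_n=-2g(x_{n+1})-\frac{ct_n^2}{\alpha_n}. \tag{18}$$

Since $g$ has a continuous affine minorant, there is $R$ such that $\sigma\|x-q\|^2+2g(x)\ge0$ whenever $\|x-q\|\ge R$. Hence $a_{n+1}\le\max\{a_n,R^2\}$ for large $n$, and $\{x_n\}$ is bounded.

Let $g\ge0$ on $\mathcal F$, and suppose that $b_n\ge\varepsilon>0$ along a subsequence. As $g(x_{n+1})$ is bounded below, $t_n^2=O(\alpha_n)$ along this subsequence. By Lemma 5, along a further subsequence $x_n$ and $x_{n+1}$ converge weakly to the same point $u\in\mathcal F$. Then $\liminf g(x_{n+1})\ge g(u)\ge0$ along it, which contradicts $b_n\ge\varepsilon$. Thus $\limsup b_n\le0$. Lemma 3, with $\gamma_n=\sigma\alpha_n/(1+\sigma\alpha_n)$, gives $a_n\to0$.

*Step 3.* In case (a), choose $w^*\in\Theta q$ with $-w^*\in N_{\mathcal F}(q)$, and apply Step 2 with $g(x)=\langle w^*,x-q\rangle$.

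In case (b), the point $q$ exists by Lemma 6. Put $g(x)=\Psi(q,x)+\langle Gq,x-q\rangle$ on $K$ and $g=+\infty$ elsewhere. For $v\in M_\Psi x$ we have

$$\langle v,x-q\rangle\ge-\Psi(x,q)\ge\Psi(q,x),$$

so (17) holds. By (14), $g\ge0$ on $\mathcal F$, and Step 2 applies. □

For general $M$ there is no inequality such as (14) to identify a limit in advance. We call a sequence $\{\xi_j\}$ *ascending* if there are $\omega_j\in\Theta\xi_j$ with

$$\langle\omega_j,\xi_k-\xi_j\rangle\ge0,\quad\forall j<k. \tag{19}$$

It is *dominated by* $p\in H$ if the same $\omega_j$ can be chosen to satisfy $\langle\omega_j,p-\xi_j\rangle\ge0$ for all $j$. These notions involve only the graph of $\Theta$.

**Theorem 9.** *Fix $x_1\in H$ and parameters that satisfy $(C_1)$ and $(C_2)$ and are slow of order $5/2$. The following are equivalent.*

(i) *$\{x_n\}$ converges strongly for every constraint system with $\mathcal F\cap\operatorname{dom}M\ne\emptyset$.*

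(ii) *Every ascending sequence dominated by a point of $\operatorname{dom}M$ converges strongly.*

*When these conditions hold, the limit in (i) belongs to $\mathcal F$ and depends only on $\Theta$ and $\mathcal F$. The implication (i)$\Rightarrow$(ii) holds without slowness.*

*Proof. Step 1.* Assume only $(C_1)$ and $(C_2)$. Let $\{\xi_j\}$ be ascending and dominated by some $p\in H$. We construct an elementary system with $p\in\mathcal F$, and indices $n_1<n_2<\cdots$, such that

$$\|x_{n_j}-\xi_j\|\to0. \tag{20}$$

This will prove (i)$\Rightarrow$(ii).

Let $Z_j$ be the closed convex hull of $\{p\}\cup\{\xi_k:k\ge j\}$. These sets decrease, and $0\in\Theta\xi_j+N_{Z_j}(\xi_j)$. For numbers $0<\varepsilon_i\le2^{-i}$ to be chosen, put

$$S^{(j)}=I-\sum_{i=1}^j\varepsilon_i(I-P_{Z_i}),\qquad S=I-\sum_{i=1}^\infty\varepsilon_i(I-P_{Z_i}).$$

These mappings are convex combinations of nonexpansive mappings. The inequality $\langle x-P_{Z_i}x,x-p\rangle\ge\|x-P_{Z_i}x\|^2$ shows that $\mathrm{Fix}(S^{(j)})=Z_j$ and $\mathrm{Fix}(S)=\bigcap_jZ_j\ni p$.

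Take $\varepsilon_1=1/2$, and suppose that $\varepsilon_1,\dots,\varepsilon_j$ have been chosen. By Theorem 8(a), the iterates $x_n^{(j)}$ of the elementary system of $S^{(j)}$, started at $x_1$, converge to $\xi_j$. Choose $n_j$ larger than the preceding indices with $\|x^{(j)}_{n_j}-\xi_j\|<1/j$.

Each step of (13) is a Lipschitz mapping, with a constant independent of the system. By induction on the first $n_j$ steps, there is therefore $\zeta_j>0$ with the following property. If $S'$ is nonexpansive and $\|S'x-S^{(j)}x\|\le\zeta_j\|x-p\|$ for all $x$, then the $n_j$th iterate for $S'$ lies within $1/j$ of $x_{n_j}^{(j)}$. Put $\varepsilon_{j+1}=2^{-j-1}\min\{1,\zeta_1,\dots,\zeta_j\}$.

For the resulting mapping $S$ and every $j$,

$$\|Sx-S^{(j)}x\|\le\sum_{i>j}\varepsilon_i\|x-p\|\le\zeta_j\|x-p\| .$$

Its iterates thus satisfy $\|x_{n_j}-\xi_j\|\le2/j$, which gives (20).

*Step 2.* Suppose that the parameters are slow of order $2$ and that $\{x_n\}$ is bounded. Put $\delta_n=\|d_n\|/\alpha_n$. By (15),

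$$\frac{ct_n^2}{\alpha_n}+2\langle w_n,x_{n+1}-p\rangle\le O(\delta_n+\alpha_n), \tag{21}$$

uniformly for $p$ in bounded subsets of $\mathcal F$. We also claim that

$$\frac{\|z_n-z_{n-1}\|}{\alpha_n}\le(1-\sigma\alpha_n)\delta_{n-1}+o(\alpha_n)(1+\delta_{n-1}). \tag{22}$$

Slowness gives $\alpha_{n-1}/\alpha_n=1+o(\alpha_n)$ and $\alpha_n^{-1}-\alpha_{n-1}^{-1}\to0$. Hence $\alpha_n^{-1}=o(n)$, and $b^n=o(\alpha_n^2)$ for $b=\sup_k\lambda_k$. Write $z_n=R_nx_n$, where $R_n$ is the mapping in the first formula of (13), and write $\beta=\beta_n$. Then

$$\|(1-\beta)I-\alpha_nA\|^2\le(1-\beta)^2-2(1-\beta)\bar\gamma\alpha_n+\|A\|^2\alpha_n^2,$$

so $R_n$ has Lipschitz constant at most $1-\sigma\alpha_n+O(\alpha_n^2)$. By (6), $\|T_nx-T_{n-1}x\|\le2b^n\|x-p\|$ for $p\in\mathcal F$. Consequently,

$$\|R_nx_{n-1}-R_{n-1}x_{n-1}\|=O(|\alpha_n-\alpha_{n-1}|+b^n)=o(\alpha_n^2).$$

These estimates prove (22). We record also the identity

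$$d_n+\alpha_n(v_n-v_{n-1})=z_n-z_{n-1}-(\alpha_n-\alpha_{n-1})v_{n-1}. \tag{23}$$

*Step 3.* Let the parameters be slow of order $5/2$, and let $p\in\mathcal F\cap\operatorname{dom}M$. We prove that $\delta_n\to0$.

Fix $w^*\in\Theta p$. Inequality (17) holds with $q=p$ and $g(x)=\langle w^*,x-p\rangle$. So $\{x_n\}$ is bounded, and $\langle w_n,x_{n+1}-p\rangle$ is bounded below. By (21),

$$t_n^2=O(\alpha_n(1+\delta_n)). \tag{24}$$

By (16), $\alpha_n\|w_n\|\le(1+L\alpha_n)t_n$. Hence $\|v_n\|=O(\alpha_n^{-1/2}(1+\delta_n))$.

Since $\langle v_n-v_{n-1},d_n\rangle\ge0$, the left side of (23) has norm at least $\|d_n\|$. Using (22) and $|\alpha_n-\alpha_{n-1}|=o(\alpha_n^{5/2})$, we obtain, for large $n$,

$$\delta_n\le(1-\sigma\alpha_n)\delta_{n-1}+o(\alpha_n)(1+\delta_{n-1})\le\Big(1-\frac{\sigma\alpha_n}2\Big)\delta_{n-1}+o(\alpha_n).$$

Lemma 3 gives $\delta_n\to0$.

*Step 4.* Call a sequence $(\xi_n,\omega_n)$ in the graph of $\Theta$ *adapted to $\mathcal F$* if $\{\xi_n\}$ is bounded, its weak cluster points lie in $\mathcal F$, and

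$$\limsup_{n\to\infty}\ \sup_{z\in\mathcal F_0}\langle\omega_n,\xi_n-z\rangle\le0$$

for every nonempty bounded $\mathcal F_0\subset\mathcal F$. The sequence $(x_{n+1},w_n)$ is adapted, by Step 3, (21), (24), and Lemma 5. We show that, under (ii), $\{\xi_n\}$ converges strongly for every adapted sequence.

Let $\mathcal F_0$ consist of $p$ and the weak cluster points of $\{\xi_n\}$. Choose $\varepsilon_n>0$ with $\varepsilon_n\to0$ and $\langle\omega_n,\xi_n-z\rangle\le\varepsilon_n$ on $\mathcal F_0$. The closed convex set

$$\Pi_n=\{z\in H:\langle\omega_n,\xi_n-z\rangle\le2\varepsilon_n\}$$

contains $\xi_n$ and has $p$ in its interior. By Lemma 2(4), $\Theta+N_{\Pi_n}$ has a zero. Thus there are $\xi_n'\in\Pi_n$ and $\omega_n'\in\Theta\xi_n'$ with

$$\langle\omega_n',z-\xi_n'\rangle\ge0,\quad\forall z\in\Pi_n. \tag{25}$$

It follows that

$$\sigma\|\xi_n-\xi_n'\|^2\le\langle\omega_n-\omega_n',\xi_n-\xi_n'\rangle\le2\varepsilon_n .$$

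So $\{\xi_k'\}$ is bounded and its weak cluster points lie in $\mathcal F_0$. For each fixed $n$, this implies that $\xi_k'\in\Pi_n$ for all large $k$.

Suppose that $\{\xi_n'\}$ is not Cauchy. Then there is $\varepsilon>0$ such that, for every $z\in H$, infinitely many $k$ satisfy $\|\xi_k'-z\|\ge\varepsilon$. We can therefore choose $n_1<n_2<\cdots$ with

$$\xi'_{n_k}\in\Pi_{n_j}\quad(j<k),\qquad\|\xi'_{n_{k+1}}-\xi'_{n_k}\|\ge\varepsilon .$$

By (25), $\{\xi'_{n_k}\}$ is ascending and dominated by $p$. This contradicts (ii). Hence $\{\xi_n\}$ converges strongly to a point of $\mathcal F$, and (i) follows.

Finally, interlacing two sequences adapted to $\mathcal F$ gives another adapted sequence. All of them therefore have the same limit, which depends only on $\Theta$ and $\mathcal F$. □

For linear operators the criterion becomes explicit, and it holds for all parameters satisfying $(C_1)$ and $(C_2)$.

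**Theorem 10.** *Let $M$ be linear and maximal monotone. Fix $x_1\in H$ and parameters satisfying $(C_1)$ and $(C_2)$.*

(a) *$\{x_n\}$ converges strongly for every constraint system with $\mathcal F\cap\operatorname{dom}M\ne\emptyset$ if and only if $M$ is sectorial.*

(b) *$\{x_n\}$ converges strongly for every constraint system if and only if $M$ is bounded.*

(c) *If $M$ is sectorial and $\mathcal F\cap E\ne\emptyset$, then $\{x_n\}$ converges strongly to the unique $q\in\mathcal F\cap E$ such that*

$$\mathfrak a(q,y-q)+\langle(A-\gamma f)q,y-q\rangle\ge0,\quad\forall y\in\mathcal F\cap E. \tag{26}$$

*If in addition the parameters are slow of order $2$, then $\|x_n-q\|_E\to0$.*

*When the condition on $M$ in (a) or (b) fails, the corresponding class contains an elementary system for which $\{x_n\}$ does not even converge weakly.*

*Proof. Step 1.* Let $M$ be sectorial and let $\Psi$ be given by (12). Inequality (26) implies (14). The converse follows on replacing $y$ by $q+t(y-q)$, dividing by $t$, and letting $t\downarrow0$. So Lemma 7 and Theorem 8(b) give the first assertion of (c), and with it sufficiency in (a). A bounded $M$ is sectorial and has domain $H$, which gives sufficiency in (b).

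*Step 2.* We prove convergence in the energy norm. Let the parameters be slow of order $2$, so that (21)–(23) apply. The functional $\ell(y)=\mathfrak a(q,y)+\langle Gq,y\rangle$ is bounded on $E$. By strong monotonicity of $G$ and (21),

$$\min\{1,\sigma\}\|x_{n+1}-q\|_E^2+\ell(x_{n+1}-q)\le\langle w_n,x_{n+1}-q\rangle\le O(\delta_n+\alpha_n). \tag{27}$$

In particular, $\|x_{n+1}\|_E^2=O(1+\delta_n^2)$.

Put $\theta_n=c_M|\alpha_n-\alpha_{n-1}|/\alpha_n^2$, so that $\theta_n\to0$. Take the inner product of (23) with $2d_n$, and use $v_{n-1}=Mx_n$ and (11). This gives

$$\begin{aligned}\|d_n\|^2+2\alpha_n\langle Md_n,d_n\rangle&\le\|z_n-z_{n-1}\|^2+2\theta_n\alpha_n^2\|x_n\|_E\|d_n\|_E\\&\le\|z_n-z_{n-1}\|^2+\theta_n\alpha_n^3\|x_n\|_E^2+\theta_n\alpha_n\|d_n\|_E^2 .\end{aligned}$$

Once $\theta_n\le2$, the terms containing $\langle Md_n,d_n\rangle$ can be dropped. Dividing by $\alpha_n^2$ and using (22), we get

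$$(1-\theta_n\alpha_n)\delta_n^2\le(1-\sigma\alpha_n)\delta_{n-1}^2+o(\alpha_n)(1+\delta_{n-1}^2).$$

Thus $\delta_n^2\le(1-\sigma\alpha_n/2)\delta_{n-1}^2+o(\alpha_n)$ for large $n$, and $\delta_n\to0$ by Lemma 3.

It follows that $\{x_{n+1}\}$ is bounded in $E$. Since it converges to $q$ in $H$, it converges to $q$ weakly in $E$. Hence $\ell(x_{n+1}-q)\to0$, and (27) gives $\|x_{n+1}-q\|_E\to0$.

*Step 3.* For necessity we use a gliding hump construction. Let $\|\cdot\|_*$ be either $\|\cdot\|$ or $\|\cdot\|_E$. Let $p_0\ne p_1$ be points of $\operatorname{dom}M$, and let $\varrho>0$. Suppose that, for every $\varepsilon>0$,

$$\sup\big\{\langle Ms,s'-s\rangle-|\langle Ms,p_1-p_0\rangle| : s,s'\in\operatorname{dom}M,\ \|s\|_*\le\varepsilon,\ \|s'\|_*\le\varepsilon\big\}=\infty. \tag{28}$$

Put $p_j=p_0$ for even $j$ and $p_j=p_1$ for odd $j$. We construct an ascending sequence $\{\xi_j\}$ such that $\|\xi_j-p_j\|_*\le\varrho$ and $\xi_j-p_j$ converges in $H$. Such a sequence has two distinct strong cluster points.

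Let $R=\|p_1-p_0\|+2\varrho$, and let $\Lambda$ bound $\|Gx\|$ on the closed balls of $H$ of radius $\varrho$ about $p_0$ and $p_1$. For $j\ge1$, suppose that $s_i,s_i'$ have been chosen for $1\le i<j$. Put

$$\varepsilon_j=2^{-j}\min\Big\{\varrho,\frac1{1+\|Ms_1\|},\dots,\frac1{1+\|Ms_{j-1}\|}\Big\},\qquad\xi_j^0=p_j+\sum_{i<j}s_i' .$$

By (28), there are $s_j,s_j'\in\operatorname{dom}M$ with $\|s_j\|_*\le\varepsilon_j$, $\|s_j'\|_*\le\varepsilon_j$, and

$$\langle Ms_j,s_j'-s_j\rangle-|\langle Ms_j,p_1-p_0\rangle|\ge1+R(\Lambda+\|M\xi_j^0\|). \tag{29}$$

Put $\xi_j=\xi_j^0+s_j$. Then $\|\xi_j-p_j\|_*\le\varrho$, and $\xi_j-p_j\to\sum_is_i'$ in $H$. For $k>j$,

$$\xi_k-\xi_j=(p_k-p_j)+(s_j'-s_j)+\Big(\sum_{j<i<k}s_i'+s_k\Big).$$

The last bracket has norm at most $(1+\|Ms_j\|)^{-1}$. So (29) gives

$$\langle Ms_j,\xi_k-\xi_j\rangle\ge R(\Lambda+\|M\xi_j^0\|).$$

Since $\Theta\xi_j=G\xi_j+M\xi_j^0+Ms_j$ and $\|\xi_k-\xi_j\|\le R$, we obtain (19).

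*Step 4.* Suppose that $M$ is not sectorial. Since $\Theta$ is injective, there is $p\in\operatorname{dom}M$ with $\Theta p\ne0$. For $y\in\operatorname{dom}M$,

$$\langle\Theta y,p-y\rangle\ge\langle\Theta p,p-y\rangle-(1+L)\|y-p\|_E^2. \tag{30}$$

By density there is $s\in\operatorname{dom}M$ with $\langle\Theta p,s\rangle>0$. The right side of (30) is positive at $p_0=p-ts$ for small $t>0$. It therefore remains positive whenever $\|y-p_0\|_E\le2\varrho$, for some $\varrho>0$. Choose $p_1\in\operatorname{dom}M$ with $0<\|p_1-p_0\|_E\le\varrho$.

For all $s\in\operatorname{dom}M$, the Cauchy–Schwarz inequality for the symmetric part of $M$ gives

$$|\langle Ms,p_1-p_0\rangle|\le\big(2\|p_1-p_0\|_E+\|M(p_1-p_0)\|\big)\|s\|_E .$$

Also $\langle Ms,s\rangle\le\|s\|_E^2$. The failure of (11) thus implies (28) for the energy norm.

The sequence from Step 3 satisfies $\|\xi_j-p_0\|_E\le2\varrho$, so it is dominated by $p$, by (30). Step 1 of Theorem 9 now gives an elementary system with $p\in\mathcal F\cap\operatorname{dom}M$ whose iterates have two distinct strong cluster points. This completes (a).

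*Step 5.* Suppose that $M$ is unbounded. Take any $p_0\ne p_1$ in $\operatorname{dom}M$, and let

$$Y=\{s\in\operatorname{dom}M:\langle Ms,p_1-p_0\rangle=0\}.$$

The restriction of $M$ to $Y$ is a closed operator. If it were bounded, $Y$ would be closed in $H$. As $Y$ has codimension at most one in $\operatorname{dom}M$, the domain would then be closed, and $M$ would be bounded by the closed graph theorem. So the restriction is unbounded.

Given $\varepsilon>0$, we can therefore choose $s\in Y$ with $\|s\|\le\varepsilon/4$ and $\|Ms\|$ arbitrarily large. By density there is $s'\in\operatorname{dom}M$ with $\|s'\|\le\varepsilon$ and $\langle Ms,s'\rangle\ge\varepsilon\|Ms\|/2$. The expression in (28) is then at least $\varepsilon\|Ms\|/4$. Hence (28) holds for the norm of $H$.

By (19), the sequence from Step 3 is dominated by $p=\lim_k\xi_{2k}$. Step 1 of Theorem 9 again gives an elementary system whose iterates have two distinct strong cluster points. This completes (b). □

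With $\Psi(x,y)=J(y)-J(x)$, Theorem 8 takes the following form.

**Corollary 11.** *Let $J:H\to(-\infty,\infty]$ be convex, lower semicontinuous, and finite at some point of $\mathcal F$. Let $M=\partial J$, and assume $(C_1)$ and $(C_2)$. Then $\{x_n\}$ converges strongly to the unique $q\in\mathcal F\cap\operatorname{dom}J$ such that*

$$\langle(A-\gamma f)q,y-q\rangle+J(y)-J(q)\ge0,\quad\forall y\in\mathcal F.$$

The case $J=0$ contains [5, Theorem 10]. That theorem also permits steps with $\alpha_n=0$. For $M=0$ such steps do not increase $\|x_n-q\|$, so they satisfy the inequality in (18) with $b_n=0$ and do not affect the proof.

**Example 12.** Let $H=L^2(0,1)$, $A=I$, $f=0$, and $Mx=-x''$ on $H^2\cap H_0^1$. Then $E=H_0^1$. Consider the elementary system of $Sx=\max\{x,\chi\}$, where $\chi$ is the indicator function of $[1/3,2/3]$, so that $\mathcal F=\{x:x\ge\chi\}$. Put

$$q(t)=\min\Big\{1,\frac{\sinh t}{\sinh(1/3)},\frac{\sinh(1-t)}{\sinh(1/3)}\Big\}.$$

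The distribution $-q''+q$ is a nonnegative measure carried by $[1/3,2/3]$, where $q=\chi$. Hence $q$ solves (26).

Since $q$ has corners, $q\notin\operatorname{dom}M$. By Theorem 8(a), any zero of $\Theta+N_{\mathcal F}$ would equal the limit $q$. So there is no such zero, and the hypotheses of [8, 9] fail. Nevertheless, Theorem 10(c) gives $x_n\to q$ in $H_0^1$ for $\alpha_n=n^{-a}$, $0<a<1$, when the remaining parameters are constant and satisfy $(C_2)$.

**Example 13.** Condition (ii) of Theorem 9 can fail in the plane. Let $H=\mathbb R^2$, $A=I$, and $f=0$. For $j\ge1$ put $\xi_j=(s_j,-4^{-j})$ and $\omega_j=(0,4^j)$, where $s_j$ alternates between $1$ and $2$. Put also $\xi_0=(0,0)$ and $\omega_0=(-3,0)$. For $1\le j<k$,

$$\langle\omega_k-\omega_j,\xi_k-\xi_j\rangle=4^{k-j}-2+4^{j-k}\ge\tfrac94\ge\|\xi_k-\xi_j\|^2,$$

$$\langle\omega_j-\omega_0,\xi_j-\xi_0\rangle=3s_j-1\ge\|\xi_j-\xi_0\|^2 .$$

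Thus the pairs $(\xi_j,\omega_j-\xi_j)$, $j\ge0$, form a monotone set. Let $M$ be a maximal monotone extension of it. The sequence $\{\xi_j\}_{j\ge1}$ is ascending, is dominated by $\xi_0\in\operatorname{dom}M$, and does not converge. So for every $x_1$ and all parameters satisfying $(C_1)$ and $(C_2)$, some elementary system with $\mathcal F\cap\operatorname{dom}M\ne\emptyset$ has divergent iterates.

**Remark 14.** We do not know whether slowness can be removed from the implication (ii)$\Rightarrow$(i) of Theorem 9 for every nonlinear $M$. Theorems 8 and 10 remove it for operators generated by closed bifunctions and for all linear maximal monotone operators.
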